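# On lossless data collection for many Naïve Bayes classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that many binary tasks with uniform priors share a stream of independent predictors of known accuracy. Earlier work gives the exponential rate at which particular collection policies reduce the error. We ask for the smallest error that any policy can reach.

First, we derive a water-filling formula that bounds the error from below for every population of predictors, number of tasks and budget, even if the whole stream is known in advance. Second, we show that an online policy attains this formula exactly as the number of tasks grows. This requires a regularity condition, met by every Beta distribution of accuracies, and a number $R$ of labels per task above a finite threshold. If accuracies are also bounded away from 0 and 1, the optimal error solves $(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}=c_{ada}R$, where $c_{ada}$ is the mean drift of the log-odds. Third, we prove that uncertainty sampling and information gain maximisation miss the formula for every continuous population and every $R>1$. However, for every population they reach it in the many-task limit if given twice the budget, and this factor is sharp.

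**Keywords:** classification, Naïve Bayes, crowdsourcing, sequential testing

## 1. Introduction

A screening programme has thousands of scans and a roster of readers. A moderation service has a queue of posts and a stream of reviewers. In both cases opinions are scarce, their quality varies, and past records tell us whose opinion is worth more. The designer of such a system needs to know how accurate it can be on a given budget, and who should be sent to which task.

Manino, Tran-Thanh and Jennings [13] study this problem through the random walk of each task's log-odds. They identify the rate $c_{ada}$ at which the error of uncertainty sampling decays, and show that it is at least twice that of uniform allocation. They also prove that information gain maximisation selects the same task as uncertainty sampling, whichever informative predictor has arrived. This suggests that accuracies matter for weighting the labels but not for assigning them. Their analysis does not determine the best achievable error.

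Other results stop short of this too. Gao et al. [6] find the exact exponent for a fixed allocation, and Manino et al. [14] give exponents for a streaming aggregator. Karger et al. [9] and Khetan and Oh [10] determine minimax budgets up to constant factors. Ho et al. [7] assign predictors online to meet a sufficient condition for low error. Hu and Frazier [8] bound the optimum of a related model by a numerical Lagrangian relaxation. Li et al. [11] treat one task with a free choice of predictors, so there is no fixed supply to share.

For a single task, Wald [17] bounds the expected number of observations from below, and the sequential probability ratio test is optimal [18]. The test meets the bound only if it stops exactly on its threshold. This happens with identical predictors and integer vote margins [2]. With mixed predictors the test overshoots, and the classical remedy is to estimate the loss [12].

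In this paper we show that a large set of tasks can remove this loss completely, because a predictor that is too strong for one task is an exact fit for another. More specifically, we make the following contributions.

First, we prove a closed-form lower bound on the error of every policy (Theorem 1). Second, we attain it in the many-task limit, for regular populations and budgets above a threshold (Theorems 2 and 3). This gives the optimal error itself, with no unspecified factor. Third, for continuous populations and $R>1$, we prove that no policy that ignores the arriving predictor's accuracy attains the bound (Theorem 4). Fourth, for every population, we show that uncertainty sampling with a doubled budget matches in the limit any policy that knows the future predictors (Theorem 5). Finally, we obtain the optimal error up to a factor $1+o(1)$, as $R\to\infty$, when accuracies are estimated from trials and two of the resulting weights have an irrational ratio (Theorem 6).

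Our viewpoint owes something to bin covering. There, a greedy rule loses at most a factor of two [1], and suitable distributions of items can be packed with negligible waste [3]. Our problem differs in that each label moves its task in a random direction.

Section 2 defines the model. Section 3 treats known accuracies and Section 4 estimated ones. Section 5 concludes.

## 2. Preliminaries

We use the one-coin Dawid-Skene model [4], as in [13]. There are $M$ tasks, whose classes $y_i\in\{\pm1\}$ are independent and uniform. There are $B=\lfloor RM\rfloor$ predictors, with i.i.d. accuracies $p_j\in(0,1)$ independent of the classes. Each supplies at most one label, which is correct with probability $p_j$, independently of the rest. Section 3.3.1 discusses several labels per predictor.

### 2.1. Aggregation methods

By reversing labels we may assume $p_j\ge 1/2$. The *weight* of a predictor is $w_j=\log(p_j/(1-p_j))$. We write $F$ for its distribution and assume $F((0,\infty))>0$.

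The posterior log-odds $z_i$ of task $i$ is the weighted sum of its labels. The optimal prediction is $\operatorname{sign}(z_i)$. We define

$$e(z)=\frac1{1+\exp|z|},\qquad u(z)=z\tanh(z/2),\qquad c_{ada}=\mathbb E\,u(w).$$

Here $e(z_i)$ is the posterior probability of a mistake, and $c_{ada}$ is the constant of [13]. The *error* of a policy is the expected fraction of misclassified tasks, $\frac1M\sum_i\mathbb E\,e(z_i)$.

### 2.2. Collection policies

Policies may randomise, use all past observations and skip predictors. We distinguish three nested classes.

- A *blind* policy decides what to do with a predictor before seeing its weight.
- An *online* policy sees the weight of the arriving predictor first.
- An *offline* policy sees all $B$ weights at the start and uses the predictors in any order.

Uncertainty sampling (`US`) selects a task with the smallest $|z_i|$, so it is blind. Information gain maximisation (`IG`) makes the same choice, up to ties, whenever $w\ne0$ [13, Theorem 6]. The two therefore have the same error.

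## 3. Known predictors' accuracy

Our results concern the following formula. If $R\,F((0,\infty))>1$, define the *water level* $b=b(R)>0$ as the unique solution of

$$R\;\mathbb E\min\Big\{1,\frac{u(w)}{u(b)}\Big\}=1. \tag{1}$$

Otherwise set $b=0$. In both cases define

$$\varepsilon_{wf}(R)=e(b)-R\;\mathbb E\big(e(b)-e(w)\big)^+ . \tag{2}$$

This is the error of an ideal system. Each predictor with $w\ge b$ settles one task alone. All other predictors are pooled without waste, so that every remaining task ends exactly at $|z|=b$. If no weight exceeds $b$, then $u(b)=c_{ada}R$, and $\varepsilon_{wf}(R)$ is the root in $(0,1/2)$ of

$$(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}=c_{ada}R. \tag{3}$$

Equation 3 is the equality case of Wald's bound [17].

### 3.1. A conservation law for the random walk

Given the past, a label of weight $w$ moves a task from $z$ to $z\pm w$ with probabilities

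$$q_\pm=\frac{1\pm\tanh(z/2)\tanh(w/2)}2=\frac{\cosh((z\pm w)/2)}{2\cosh(z/2)\cosh(w/2)} .$$

Write $P_w\varphi(z)=q_+\varphi(z+w)+q_-\varphi(z-w)$. The posterior mean $\mu=\tanh(z/2)$ is a martingale. We call $\varphi$ *admissible* if it is even and is convex as a function of $\mu$.

In particular $u(z)=U(\mu)$, where $U(\mu)=\mu\log\frac{1+\mu}{1-\mu}$ and $U''(\mu)=4/(1-\mu^2)^2$. We also need the measure

$$G_b(dz)=\frac{2\cosh(z/2)\sinh((b-z)/2)}{\cosh(b/2)}\,dz=\frac{\sinh(b/2)+\sinh(b/2-z)}{\cosh(b/2)}\,dz$$

on $[0,b]$. Its mass is $u(b)$, and its density is at most $\min\{b-z,2\}$.

**Lemma 1.** *Let $\varphi$ be admissible and $b,w\ge0$. Then:*

*(a) $P_wu(z)=u(z)+u(w)$;*

*(b) $P_w\varphi$ is admissible, and $P_w\varphi(z)\ge\max\{\varphi(z),\varphi(w)\}$;*

*(c) $\int(P_w\varphi-\varphi)\,dG_b=\int(P_b\varphi-\varphi)\,dG_w$.*

*Proof.* Part (a) follows from the addition formula for $\sinh$.

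For (b), both $q_\pm$ and $q_\pm\tanh((z\pm w)/2)$ are affine in $\mu$. Thus $P_w\varphi$ is a sum of perspectives of a convex function, and it is even. Jensen's inequality gives $P_w\varphi\ge\varphi$. Moreover $P_w\varphi(z)=P_{|z|}\varphi(w)$, which gives the other inequality.

For (c), let $k_w(z)=\big(\sinh((w-|z|)/2)\big)^+$ and $T_w=\delta_w+\delta_{-w}-2\cosh(w/2)\delta_0$. The left side equals

$$\frac1{2\cosh(b/2)\cosh(w/2)}\int_{\mathbb R}(k_b*T_w)(z)\cosh(z/2)\varphi(z)\,dz .$$

As distributions, $T_w=2k_w''-k_w/2$. Hence $k_b*T_w=k_w*T_b$, and the expression is symmetric in $b$ and $w$. □

Part (a) is the additivity of the Kullback-Leibler divergence, which underlies Wald's bound and the information cost of Pomatto et al. [15]. It says that a predictor adds the same amount to $\mathbb E\,u$ wherever it is sent.

### 3.2. Performance limit of all policies

**Theorem 1.** *For every $F$, $M$ and $R$, every offline policy has error at least $\varepsilon_{wf}(R)$.*

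*Proof.* Suppose first that $b>0$. Put $m=\tanh(b/2)$, $\lambda=1/(2U'(m))$ and

$$h(z)=e(z)+\lambda u(z)-e(b)-\lambda u(b).$$

Since $e=(1-|\mu|)/2$, the function $h$ is strictly convex in $|\mu|$, with minimum $0$ at $|z|=b$. Split it as $h=h_-+h_+$, with $h_-$ supported on $|z|<b$ and $h_+$ on $|z|>b$. Then $h_+$ is admissible.

We use the potential $v=e-h_-$, which is the value function of the sequential test for a Brownian drift [16]. Let $D=v(0)-v=\lambda u-h_+$. Explicitly,

$$v(0)=e(b)+\lambda u(b),\qquad D(w)=\lambda\min\{u(w),u(b)\}+(e(b)-e(w))^+ .$$

We claim that for all $z,w\geq 0$,

$$P_wD(z)\le D(z)+D(w). \tag{4}$$

By symmetry we may take $z\ge w$. If $w\le b$, then $h_+(w)=0$, and the claim follows from Lemma 1(a,b).

If $w>b$, note that $P_we(z)=e(z)$, because $e$ is affine in $\mu$ on $z\ge0$. Thus $P_wD(z)=D(z)+q_-h_-(z-w)$. Here $q_-\le(1-m^2)/2$, and

$$h_-\le h(0)=\lambda\big(mU'(m)-U(m)\big)=\frac{2\lambda m^2}{1-m^2}.$$

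The extra term is therefore at most $\lambda m^2\le\lambda u(b)\le D(w)$. This proves Equation 4.

Condition on the weights and sum Equation 4 over the labels collected. Since $D\ge0$, we get $\mathbb E\sum_iD(z_i)\le B\,\mathbb E D(w)$. Since $e\ge v$, the error is at least $v(0)-R\,\mathbb ED(w)$. By Equation 1, this equals $\varepsilon_{wf}(R)$.

If $b=0$, take $v=e$. Then $P_wD(z)=\max\{D(z),D(w)\}$, and the same summation applies. □

Theorem 1 shows that overshoot cannot be neglected. Let one predictor in eight have weight $W$, let the others have weight $0$, and take $R=4$. Every policy then has error at least $1/4$. The upper bound $\exp(-c_{ada}(R-1))$ stated for `US` in [13, Theorem 4] tends to $0$ as $W\to\infty$, so it does not hold for all populations. Its proof treats the step that crosses the threshold as a typical step. We do not use that bound.

### 3.3. Performance of the matching policy

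A *plan* is a randomised rule for one task. At each step it either requests a label of a chosen weight or stops, and it stops almost surely. Its *demand* is the measure $\nu$ for which $\nu(A)$ is the expected number of requests in $A$. If a plan starts at $z$ and keeps the log-odds bounded, Lemma 1(a) gives

$$\mathbb E\,u(z_{end})=u(z)+\int u\,d\nu. \tag{5}$$

The same identity holds for any rule cut off after finitely many steps, and we use this to prove termination.

#### 3.3.1. From plans to policies

**Lemma 2.** *Suppose that for every $\eta>0$ some plan has error at most $\varepsilon$ and demand at most $(1+\eta)RF$. Then there are online policies whose error has $\limsup$ at most $\varepsilon$ as $M\to\infty$.*

*Proof.* Skip the task with a small probability, and cut the plan off after a large number $n$ of requests. At an arbitrarily small cost in error, we obtain a plan with at most $n$ requests and demand at most $R'F$, where $R'<R$.

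Choose $K$ with $R'/K<R/(K+n)$. Divide the accuracy range into finitely many bins of width at most $\delta$. Divide the tasks into $K$ groups of size at most $\lceil M/K\rceil$, and the stream into phases of $\lfloor B/(K+n)\rfloor$ predictors.

The *matching policy* works as follows. A task in group $k$ posts its $r$-th request at the start of phase $k+r-1$. An arriving predictor serves a pending request in its bin, if there is one. The task treats the label as having the requested weight. Tasks still waiting at the end of the phase are abandoned.

To analyse this, draw an independent uniform variable for each task and step. Let the label be correct when this variable is below the accuracy used. The requested accuracies then define an *ideal run* of each task, and these runs are independent. Call a task *unlucky* if one of its variables is within $\delta$ of the accuracy requested in its ideal run. This has probability at most $2\delta n$. Every other task follows its ideal run unless it is abandoned.

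Fix a phase and a bin $I$. The number of ideal requests has mean at most $\lceil M/K\rceil R'F(I)$. For large $M$, the supply has at least this mean. Both have variance $O(M)$, so the expected shortfall is $O(\sqrt M)$. Each unlucky task adds at most $n$ to the total shortfall.

The policy's error therefore exceeds the plan's by at most $2\delta n(n+1)+O(M^{-1/2})$. Aggregating with the true weights can only lower it. Letting the approximation parameters improve slowly with $M$ completes the proof. □

A task receives at most one label per phase. So Lemma 2 also holds when each predictor supplies $L=o(M)$ consecutive labels on distinct tasks: phases consist of whole predictors, and the shortfall becomes $O(\sqrt{LM})$. The proof of Theorem 1 is unchanged in that setting.

#### 3.3.2. Balancing demand and supply

Our plans draw most weights from a measure $H$ that we choose, and make a few special requests in order to stop in the right place. The next lemma pays for these requests without wasting any part of the supply.

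**Lemma 3.** *Let $\Lambda_0\le F'$ be finite measures with $0<\int u\,dF'<\infty$, and let $b\le b'$. Suppose that every $H$ with $F'-\Lambda_0\le H\le F'$ admits a plan which starts at $0$, keeps $|z|\le b'$, ends with $|z|\ge b$, and has demand $t(H+\Lambda)$ for some $t>0$ and $0\le\Lambda\le\Lambda_0$. Then, for every $\eta>0$, some plan ends with $b\le|z|\le b'$ and has demand at most*

$$(1+\eta)\,\frac{u(b')}{\int u\,dF'}\;F'.$$

*Proof.* Start with $H_1=F'$. Given $H_k$, take its plan, with parameters $t_k$ and $\Lambda_k$, and set $H_{k+1}=F'-\Lambda_k$. Run plan $k\le K$ with probability $1/(Zt_k)$, where $Z=\sum_{k\le K}1/t_k$.

The demand telescopes to $(KF'+\Lambda_K)/Z\le(K+1)F'/Z$. Equation 5 gives $u(b')\ge(K/Z)\int u\,dF'$. It remains to take $K\ge1/\eta$. □

#### 3.3.3. Exact optimality

We call $g=b-|z|$ the *gap* of a task. The simplest way to close a gap is the bold play of Dubins and Savage [5]: request weight $g$. Provided $2g\le b$, the gap becomes $0$, or it doubles with probability at most $1/2$.

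Suppose bold play is used while $0<g\le s$, where $2s\le b$. Suppose also that the expected number of entries into $(0,s]$ has density at most $d$ over the gap. Each further round divides this bound by four. Writing $\mathrm{Leb}$ for Lebesgue measure, we obtain

$$\text{demand of bold play}\ \le\ \tfrac43\,d\cdot\mathrm{Leb}\ \text{ on }(0,s]. \tag{6}$$

**Theorem 2.** *Suppose $F$ is supported on $[0,W]$ and has a density there between $f_->0$ and $f_+<\infty$. If*

$$R>\frac{f_+}{f_-}\cdot\frac{\min\{6W^2,8W\}}{c_{ada}},$$

*then the optimal online and offline errors both converge, as $M\to\infty$, to the root of Equation 3.*

*Proof.* Let $u(b)=c_{ada}R$. Since $u(b)\le\min\{b^2/2,b\}$, the hypothesis gives $b>3W$. Hence $b$ is the water level. Put

$$A=G_b([b-3W,b])\le\min\{9W^2/2,\,6W\},\qquad \Lambda_0=\frac{4f_+A}{3u(b)}\,\mathrm{Leb}\ \text{ on }(0,W].$$

By hypothesis, the density of $\Lambda_0$ is strictly below $f_-$.

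Take $F-\Lambda_0\le H\le F$, with total mass $|H|$. When $g>W$, make a *free* request drawn from $H/|H|$. When $0<g\le W$, use bold play. This rule never overshoots. By Equation 5, the expected number $N$ of free requests is finite. The rule therefore stops, and it stops at $|z|=b$. The free requests have demand $tH$, where $t=N/|H|$.

Let $N'$ be the expected number of free requests made at gaps at most $2W$. Let $\bar u=\int u\,dH/|H|$, and let $S$ be the expected sum of $u(w)$ over bold requests. Equation 5 gives $N\bar u+S=u(b)$.

To bound $N'$, define $\varphi=0$ for $|z|\le b-3W$. Elsewhere let $\varphi$ be $U(|\mu|)$ minus its tangent at $|z|=b-3W$. This function is admissible, so no request lowers its expectation. A request at gap at most $2W$ stays in a region where $\varphi-u$ is affine in $\mu$, and so raises $\mathbb E\varphi$ by exactly $u(w)$. Taylor's formula with $U''=4/(1-\mu^2)^2$ gives $\varphi(b)=A$. Thus $N'\bar u+S\le A\le u(b)$, and

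$$\frac{N'}N\le\frac{A-S}{u(b)-S}\le\frac A{u(b)}.$$

Only the requests counted by $N'$ can enter $(0,W]$, and each does so with density at most $f_+/|H|$. By Equation 6, the bold demand is at most $t\Lambda_0$.

Lemma 3 now gives plans with error $e(b)$ and demand at most $(1+\eta)RF$. Lemma 2 and Theorem 1 finish the proof. □

For example, with $p_j\sim\mathrm{Uniform}(0.3,0.7)$ the theorem applies to every $R\ge47$. At $R=47$ the optimal error is about $0.5\%$.

We now allow more general populations. Call $F$ *regular* if one of the following holds for some $\gamma>0$.

(i) $F$ has bounded support, and $F\ge\gamma\,\mathrm{Leb}$ on some interval.

(ii) $F$ has finite mean, and $F\ge\gamma\,\mathrm{Leb}$ on some interval $(0,s]$. Outside a bounded set, $F$ has a density that tends to $0$ at infinity.

Every Beta distribution of accuracies satisfies (ii), since its weight density is positive, continuous and exponentially decaying.

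In case (i), fix $J=[\alpha,\beta]$ inside the given interval, with $0<\alpha<\beta$. Fix an integer $n$ with $n(\beta-\alpha)\ge\beta$, and set $s=n\beta$. In case (ii), take $J=[s/4,s/2]$ and $n=2$, so that the same relations hold.

**Lemma 4.** *For regular $F$ there is a constant $C$ with the following property. For every $b\ge s+\beta$ and every starting gap $g>s$, some plan keeps $|z|\le b$, stops at $|z|=b$, requests only weights in $J$, and has demand at most $CgF$.*

*Proof.* While the gap exceeds $s$, request a uniform weight from $J$. Such steps cannot jump over the window $[n\alpha,n\beta]$. On reaching a gap $g'$ in this window, begin an *attempt*: request weight $g'/n$ repeatedly until the gap is $0$ or exceeds $s$. During an attempt the gap is a multiple of $g'/n$, so there is no overshoot.

Since $u'\le2$, Equation 5 bounds the expected number of requests by $2g/u(\alpha)$. Likewise, an attempt from any $g'$ has expected length at most $C_1=2s/u(\alpha)$.

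Each attempt follows a uniform request, after which the gap has density at most $2/(\beta-\alpha)$. The weight $g'/n$ therefore has density at most $2n/(\beta-\alpha)$. The total demand is thus at most

$$\frac{2g}{u(\alpha)}\cdot\frac{1+2nC_1}{\beta-\alpha}\,\mathrm{Leb}\quad\text{on }J.$$

Finally, $\mathrm{Leb}\le F/\gamma$ on $J$. □

**Theorem 3.** *For every regular $F$ there is $R_0<\infty$ such that, for each $R\ge R_0$, the optimal online and offline errors both converge to $\varepsilon_{wf}(R)$ as $M\to\infty$.*

*Proof.* Write $c=c_{ada}$ and fix $\theta=\min\{1/4,\,1/(32cC)\}$. Since $b(R)\to\infty$, we may take $b$ large, and in particular $a=\theta b\ge s$. Let $F_b$ be the restriction of $F$ to $(0,b)$. We apply Lemma 3 with $F'=F_b$, $\Lambda_0=F_b/2$ and $b'=b$.

Given $F_b/2\le H\le F_b$, split $H$ into a light part $H_\ell$ on $(0,a]$ and a heavy part $H_h$ on $(a,b)$. Consider the following plan.

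1. With probability $r$, request one weight from $H_h/|H_h|$.
2. While $g>2a$, request weights from $H_\ell/|H_\ell|$.
3. While $0<g\le s$, use bold play.
4. If $g>0$, run the plan of Lemma 4.

If stage 2 makes any request, it ends with $g\in(a,2a]$. So stage 3 can only follow stage 1 directly, and stage 4 starts with $g\in(s,2a]$. The plan never overshoots and stops at $|z|=b$.

*Choice of $r$.* Let $N(r)$ be the expected length of stage 2, which is affine in $r$. We want $r|H_\ell|=|H_h|N(r)$. If $H_h=0$, take $r=0$. Otherwise, the left side is the smaller one at $r=0$. At $r=1$, Equation 5 gives

$$\frac{|H_h|N(1)}{|H_\ell|}\le\frac{|H_h|\,u(b)}{\int u\,dH_\ell}\le\frac{2b\,F((\theta b,\infty))}{\int_{(0,a]}u\,dF}.$$

This tends to $0$ as $b\to\infty$, because $F$ has finite mean. So a solution $r\in[0,1]$ exists.

With this $r$, stages 1 and 2 have demand exactly $tH$, where $t=N(r)/|H_\ell|$. They end with $|z|\ge b/2$. Equation 5 then gives $tc\ge u(b/2)\ge b/4$ for large $b$.

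*The remaining demand.* Stage 4 has demand at most $2aCF_b\le8\theta cC\,tF_b\le tF_b/4$.

In case (i), stage 3 never occurs for large $b$. In case (ii), it is entered with density at most $t\bar f$, where $\bar f$ is the supremum of the density of $F$ on $[b-s,b]$. Since $\bar f\to0$, Equation 6 bounds its demand by $tF_b/4$ for large $b$.

All these estimates are uniform in $H$. Lemma 3 therefore yields a plan that ends at $|z|=b$ and has demand at most $(1+\eta)u(b)F_b/\int u\,dF_b$.

*The strong predictors.* Run this plan with probability $R\int u\,dF_b/u(b)$. By Equation 1, the complementary probability is $R\,F([b,\infty))$. In that event, request a single weight from $F$ conditioned on $[b,\infty)$, and stop.

The resulting plan has error $\varepsilon_{wf}(R)$ and demand at most $(1+\eta)RF$. Lemma 2 and Theorem 1 finish the proof. □

### 3.4. Performance of the `US` and `IG` policies

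Seeing the weight before the assignment is essential to these results.

**Theorem 4.** *If $F$ has no atoms and $R>1$, there is $\Delta>0$, independent of $M$, such that every blind policy has error at least $\varepsilon_{wf}(R)+\Delta$.*

*Proof.* Here $b>0$. Let $\rho=1-R\,F([b,\infty))$. Equation 1 and $R>1$ imply $\rho>0$.

The proof of Theorem 1 discards two non-negative terms, which we now keep. One is $h_-$ at the final position of each task. The other is the slack in Equation 4. When $|z|\le b$ and $w\le b$, this slack is the expected value of $h_+$ after the step.

Fix $\eta\in(0,b)$, and let $\omega$ be the supremum of the $F$-masses of intervals of length $2\eta$. For each task, consider the first time that $|z|\ge b-\eta$. There are four cases.

- This time never comes. The task contributes at least $h(b-\eta)$ to the first term.
- It comes through a weight $w\ge b$. The expected fraction of such tasks is at most $1-\rho$.
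- It comes through a weight $w<b$, with $|z|\le b+\eta$. The weight must lie in one of two intervals of length $2\eta$, which a blind policy fixes before seeing it. The expected fraction is at most $2R\omega$.
- It comes through a weight $w<b$, with $|z|>b+\eta$. The step contributes at least $h(b+\eta)$ to the second term.

We may thus take $\Delta=(\rho-2R\omega)\min\{h(b-\eta),h(b+\eta)\}$. This is positive for small $\eta$, because $F$ has no atoms. □

On the other hand, the cost of blindness is bounded for every population. No density or moment condition is needed.

**Theorem 5.** *For every $F$ and $R$, the error of `US` with budget $\lfloor 2RM\rfloor$ has $\limsup$ at most $\varepsilon_{wf}(R)$ as $M\to\infty$.*

*Proof.* Following Wald and Wolfowitz [18], we put a price $\kappa>0$ on each label. Let $P=\mathbb E P_w$. Iterating $V\mapsto\min\{e,\kappa+PV\}$ from $V=e$ gives a decreasing sequence, whose limit satisfies

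$$V_\kappa=\min\{e,\ \kappa+PV_\kappa\}.$$

By induction, $-V_\kappa$ is admissible, and $V_\kappa\le V_{\kappa'}\le(\kappa'/\kappa)V_\kappa$ for $\kappa\le\kappa'$.

The function $e-V_\kappa$ is non-negative and convex in $|\mu|$, and it vanishes when $e\le\kappa$. So it vanishes exactly on a set $\{|z|\ge\ell_\kappa\}$. We have $\ell_\kappa=0$ for $\kappa\ge1/2$. Also $\ell_\kappa\to\infty$ as $\kappa\to0$, since $V_\kappa\le k\kappa+P^ke$ and $P^ke\to0$ pointwise.

*Step 1: comparison with water-filling.* We show that for every $\kappa$,

$$V_\kappa(0)\le\varepsilon_{wf}(R)+2\kappa R. \tag{7}$$

The function $\varphi=V_\kappa(0)-V_\kappa$ is admissible, non-negative and non-decreasing in $|z|$. It satisfies $P\varphi-\varphi\le\kappa$.

Suppose $b>0$. Evaluate this last inequality at $0$, average it under $G_b/u(b)$, and add the two results:

$$2\kappa\ge\mathbb E\Big[\varphi(w)+\frac1{u(b)}\int(P_w\varphi-\varphi)\,dG_b\Big].$$

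The integral is always non-negative. For $w<b$, Lemma 1(b,c) shows that it is at least $u(w)(\varphi(b)-\varphi(w))$. Hence

$$2\kappa\ge\mathbb E\Big[\min\Big\{1,\frac{u(w)}{u(b)}\Big\}\,\varphi(\max\{w,b\})\Big].$$

Multiply by $R$, substitute $\varphi\ge V_\kappa(0)-e$, and use Equations 1 and 2. This gives Equation 7.

If $b=0$, we have $\kappa\ge\mathbb E[(V_\kappa(0)-e(w))\mathbb I\{w>0\}]$. Equation 7 then follows from $V_\kappa(0)\le1/2$ and $R\,F((0,\infty))\le1$.

*Step 2: the limit of `US`.* Since `US` is blind, we may give each task its own independent stream of predictors. Let $\tau_i(\kappa)$ be the number of labels that task $i$ needs to reach $|z|\ge\ell_\kappa$.

Under `US`, all tasks first meet this level at time $T_\kappa=\sum_i\tau_i(\kappa)$. Afterwards, at most one task is below it at any time. Until $T_\kappa$, the process $\sum_iV_\kappa(z_i^t)+\kappa t$ is a martingale.

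The mean $\mathbb E\tau_i(\kappa)$ is finite and non-increasing in $\kappa$. It is zero for $\kappa\ge1/2$ and unbounded as $\kappa\to0$. Given $\delta>0$, we can therefore choose $\kappa<\kappa'\le(1+\delta)\kappa$ with

$$\mathbb E\tau_i(\kappa')\le2R<\mathbb E\tau_i(\kappa).$$

Let $B'=\lfloor2RM\rfloor$. The law of large numbers gives $\mathbb P(T_\kappa<B')\to0$. By optional stopping,

$$\mathbb E\sum_iV_\kappa(z_i^{B'})=MV_\kappa(0)-\kappa B'+o(M).$$

At time $B'$, at most $1+(T_{\kappa'}-B')^+$ tasks are below $\ell_{\kappa'}$. This number has mean $o(M)$. Every other task satisfies $e=V_{\kappa'}\le V_\kappa+\delta/2$.

The limiting error is thus at most $V_\kappa(0)-2\kappa R+\delta/2$. Apply Equation 7 and let $\delta\to0$. □

### 3.5. Policy comparison

For every population, Theorems 1 and 5 place both the optimal error and the error of `US` between $\varepsilon_{wf}(R)$ and $\varepsilon_{wf}(R/2)$ in the many-task limit. For Beta populations and large $R$, the optimum equals the lower end, and `US` and `IG` are strictly worse. Two examples show the limits of these statements.

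*The factor two is sharp, and the budget threshold is needed.* Let $F$ be uniform on $[W,W+1]$, which is regular, and fix $1<R\le R'<2$. With budget $R'$, a fraction at least $1-R'/2$ of the tasks receives at most one label. Every policy then has error at least $(1-R'/2)\,e(W+1)$. In contrast, $\varepsilon_{wf}(R)=\exp(-RW+O(1))$, which is smaller for large $W$. So the factor in Theorem 5 cannot be reduced for any policy, and $R_0$ cannot be removed from Theorem 3.

*Matching can reduce the error by an unbounded factor.* Let the weights $W$ and $(k-1)W$ be equally likely, where $k\ge3$. Request one large weight, and then small ones until $|z|=kW$. By Equation 5, the expected number of small requests tends to $1$ as $W\to\infty$. For any $R>2$ and large $W$, Lemma 2 therefore gives limiting error at most $e(kW)$.

Under a blind policy, each task again has its own stream. The number of labels it needs to collect total weight $kW$ is at most $k$, and has mean $R_k=5/2-2^{1-k}$. With budget $R'<R_k$, an expected fraction at least $(R_k-R')/k$ of the tasks falls short. The error is then at least $\frac{R_k-R'}{k}\,e((k-1)W)$, which exceeds $e(kW)$ by a factor of order $\exp W$. Consequently, the worst-case budget ratio between `US` and the optimal policy lies between $5/4$ and $2$.

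For one fixed population with finite second moment, the gain is more modest. Lorden's overshoot bound [12] limits it to a bounded number of labels per task as $R\to\infty$.

## 4. Estimated predictors' accuracy

Suppose, as in [13, Section 4], that each accuracy is estimated from $Q$ preliminary trials by its posterior mean $\hat p_j$ under the correct prior. Given the trials, the predictor's single label is correct with probability $\hat p_j$. Our model then applies with $F$ equal to the distribution of the estimated weights, and Theorems 1 and 5 hold unchanged.

Now $F$ has finite support, so it is not regular. Two of its weights can nevertheless bring a task arbitrarily close to the water level.

**Theorem 6.** *Suppose $F$ has finite support containing two positive weights $\alpha,\beta$ with irrational ratio. For every $\delta>0$ and all sufficiently large $R$, there are online policies whose error has $\limsup$ at most $\exp(\delta)\,\varepsilon_{wf}(R)$ as $M\to\infty$. Hence, taking $M\to\infty$ and then $R\to\infty$, the optimal error is $(1+o(1))\exp(-c_{ada}R)$.*

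*Proof.* We may assume $\delta<\alpha$. Let $b'$ be the water level, and measure gaps from $b=b'-\delta$. Call a gap *aligned* if it lies in $[k\alpha-\delta,k\alpha]$ for some integer $k$. The multiples of $\beta$ are dense modulo $\alpha$. So there is $n$ such that any $n$ consecutive terms of any progression with step $\beta$ include an aligned value. Put $s=n\beta$.

From a gap $g>s$, request $\alpha$ when aligned and $\beta$ otherwise. Stop when the gap is at most $0$.

While $z$ keeps its sign, alignment persists, and an unaligned gap becomes aligned before it has fallen by $s$. After a change of sign, the gap is at least $b-\max\{\alpha,\beta\}$, which exceeds $s$ for large $R$. The rule can therefore stop only when aligned, with $b\le|z|\le b'$. By Equation 5, its expected length is at most $2(g+\delta)/u(\min\{\alpha,\beta\})$. Its demand is thus at most $CgF$, for a constant $C$ independent of $b$.

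Use this rule in place of Lemma 4 in the proof of Theorem 3. Stages 1 and 3 are empty for large $R$, since the weights are bounded. Since $u(b')=c_{ada}R$, Lemma 3 gives plans with demand at most $(1+\eta)RF$ and error at most $e(b)\le\exp(\delta)e(b')$. Lemma 2 proves the first claim. The second follows from Theorem 1 and $b'=c_{ada}R+o(1)$. □

For example, a Beta(4,3) population with $Q=10$ has the weights $\log(9/8)$ and $\log(10/7)$, whose ratio is irrational.

## 5. Conclusions

We have determined the optimal error of multiple binary Naïve Bayes classifiers in the many-task limit, for regular populations and budgets above a threshold. In this regime the predictors below the water level can be pooled without loss, and knowing the future stream gives no advantage. The optimal policy matches predictors to tasks by their accuracy, which uncertainty sampling and information gain maximisation do not do. Those two policies nevertheless need at most twice the optimal budget in the limit, for every population.

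Several questions remain. Theorem 2 has a moderate explicit threshold, but the one given by our proof of Theorem 3 is very large. We do not know whether the formula is exact at every budget when better predictors are rarer. The worst-case budget ratio of uncertainty sampling is located only between $5/4$ and $2$. Finally, we have not determined how fast the optimum converges in the number of tasks, or what replaces the formula for more than two classes.
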